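\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{{\cal G}}
\def\Q{{\cal Q}}
\def\K{{\cal K}}
\def\eps{\varepsilon}
\def\conv{{\rm conv}}

\begin{document}

\title{\bf Universal Test Sets and\\ Convex Integer Minimization in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function over integer points in variable
dimension. A finite set $T$ of vectors is a {\em universal test set} for the
function if local optimality with respect to $T$ implies global optimality, for
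the function and all its linear perturbations. We prove that every such
optimality criterion yields an algorithm: given $T$, the function can be
minimized in deterministic polynomial time. No separability, degree bound or
exchange axiom is assumed, and all numbers are in binary. In particular, a
Graver basis allows the efficient minimization of every convex function for
which it is a universal test set. The dual Graver cones of Lee, Onn, Romanchuk
and Weismantel turn out to be a special case, up to univariate summands.

The theorem is false without convexity. We end with an extension to nonconvex
functions for which a Graver basis with small entries is a universal test set
on every box.
\end{abstract}

\section{Introduction}

Consider the integer minimization problem
\begin{equation}\label{IM}
\min\,\{f(x)\ :\ x\in S\},
\end{equation}
where $S\subseteq\Z^n$, $f:S\to\Z$, and $n$ is variable. The standard case is
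\begin{equation}\label{Fiber}
S\ =\ \{x\in\Z^n\ :\ Ax=b\,,\ l\leq x\leq u\}
\end{equation}
with $A\in\Z^{m\times n}$, $b\in\Z^m$ and $l,u\in\Z^n$.

A finite set $T\subset\Z^n$ is a {\em test set} for $f$ if every nonoptimal
$x\in S$ has a strictly better neighbor $x+g\in S$ with $g\in T$. We call it
{\em universal} for $f$ if it is a test set for $f(x)-p\cdot x$ for every
$p\in\R^n$. A test set makes optimality easy to verify, but it does not bound
the number of steps to an optimum. Polynomial time algorithms have been found
for one class at a time. For linear functions on $0/1$ sets, augmentation is
equivalent to optimization \cite{SWZ}, and a directed version of this holds on
the sets (\ref{Fiber}) \cite{SW}. The Graver basis $\G(A)$ is a test set for
separable convex functions \cite{MSW}, and greedy augmentation along it is
polynomial \cite{HOW}. Lee, Onn, Romanchuk and Weismantel \cite{LORW} extended
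this to quadratics in the dual Graver cone $\Q^*(A)$ and to forms of fixed
degree in related cones $\K_d(A)$. Both analyses rest on supermodularity along
conformal sums. M-convex functions need not have that property, and are
minimized by means of their exchange axiom \cite{Mur,Shi}. Finally, the Voronoi
relevant vectors of a lattice are a test set for the closest vector problem,
and Bonifas and Dadush \cite{BD} used the periodicity of the Voronoi tiling to
obtain from them a randomized polynomial time algorithm.

In this article we ask whether the test set alone suffices. There are two
obstructions. First, a test set for $f$ only is too weak. Every function on
$\{0,1\}^n$ is convex, and Aldous \cite{Ald} showed that minimizing one with a
unique local minimum takes exponentially many evaluations. Second, without
convexity even a universal test set is too weak.

\begin{proposition}\label{Hardness}
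No algorithm, deterministic or randomized, solves problem (\ref{IM}) for
arbitrary $f$ with polynomially many evaluations, even when $S=\{0,\dots,N\}$,
$|f|\leq 2N^2$, and a universal test set of six elements is given.
\end{proposition}

\begin{proof}
Given $r$, we construct instances of size $O(\log r)$ on which $r$ queries do
not suffice. The output counts as the last query. Put $L:=16r^2$, $m:=rL$,
$\gamma:=2m+1$ and $N:=m(2\gamma+1)$. Choose
$\omega_1,\dots,\omega_m\in\{\gamma,\gamma+1\}$ independently and uniformly,
and put $\omega_{2m+1-t}:=2\gamma+1-\omega_t$. Let $Y$ be the set of partial
sums $0=y_0<\dots<y_{2m}=N$. Define $f(x):=(x-m\gamma)^2$ on $Y$ and
$f(x):=2N^2-x^2$ elsewhere. The unique minimizer is $y_m$.

The set $\pm\{1,\gamma,\gamma+1\}$ is a universal test set. If $x\notin Y$ then
$f(x-1)+f(x+1)<2f(x)$, so one of $x\pm1$ is better under any linear
perturbation. If $x\in Y$ has no better neighbor in $Y$, then it is optimal in
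$Y$ by convexity. It is then optimal in $S$, because $f\geq\max\{f(0),f(N)\}$
outside $Y$.

The intervals $[t\gamma,t\gamma+t]\ni y_t$ are disjoint, and $y_{2m-t}-y_t$ is
not random. So a query amounts to asking whether $y_t$ has a specified value,
for one specified $t\leq m$. Call the $s$-th query {\em far} if $t\geq sL$, and
run the algorithm with every far query answered ``no''. The $s$-th query then
depends only on $\omega_1,\dots,\omega_{(s-1)L}$. If it is far, its true answer
is ``yes'' with probability at most $1/\sqrt L$. So with probability at least
$3/4$ all answers are true. In that event the output is wrong, since $y_m$ is a
far query with answer ``yes''.
\end{proof}

In Section 2 we fix the oracle model and give examples of universal test sets.
In Section 3 we prove our main result, which says that convexity and
universality together are enough.

\begin{theorem}\label{Main}
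There is a deterministic algorithm that, given a point of $S$ and a universal
test set $T$ for a convex function $f$, solves problem (\ref{IM}) in polynomial
time.
\end{theorem}

The time is polynomial in $n$, in $|T|$, and in the binary length of the
numbers involved, including the entries of $T$. The hypothesis concerns the
single set $S$: nothing is assumed about other bounds, other right-hand sides,
slices or sublattices. To our knowledge each of the following special cases is
new.

\begin{corollary}\label{Cases}
The following problems are solvable in deterministic polynomial time.
\begin{enumerate}
\item[(a)] Given $\G(A)$, minimize over (\ref{Fiber}) any convex function for
which $\G(A)$ is a universal test set.
\item[(b)] For any fixed $r$, given a feasible point, minimize any convex
function for which $\{g\in\Z^n:\|g\|_1\leq r\}$ is a universal test set.
\item[(c)] Given a rational lattice with the list of its Voronoi relevant
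vectors, find a lattice vector closest to a given rational point.
\end{enumerate}
\end{corollary}

The algorithm is not greedy augmentation. It first searches for flat
directions, as Lenstra's algorithm \cite{Len} does, but it never branches and
always passes to the slice through the best point found. That slice may miss
the optimum. The second part of the algorithm corrects all these choices. It
takes a linear perturbation for which the current point is optimal and moves it
to zero, keeping an exact minimizer by steps in $T$. Flatness is what makes it
possible to do so in polynomially many steps.

In Section 4 we return to the cones of \cite{LORW}. Although they contain
nonconvex functions, we show, using the matroid of $A$, that on the feasible
set these functions are convex apart from univariate summands. So they too are
covered by Theorem \ref{Main}.

In Section 5 we treat nonconvex functions. Proposition \ref{Hardness} calls for
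a further assumption, and we ask for the test set property under all bounds.

\begin{theorem}\label{Nonconvex}
There is an algorithm that, given $\G(A)$, minimizes over (\ref{Fiber}) any
function for which $\G(A)$ is a universal test set on every box, in time
polynomial in the input size and in $\Delta:=\max\{\|g\|_\infty:g\in\G(A)\}$.
\end{theorem}

We do not know whether $\Delta$ can be replaced by $\log\Delta$ here.

\section{Universal test sets}

We write $p\cdot x$ for the standard inner product. The {\em subdifferential}
of $f$ at $x\in S$ is
$$\partial f(x)\ :=\ \{p\in\R^n\ :\ f(y)\geq f(x)+p\cdot(y-x)\
\mbox{ for all }y\in S\}.$$
So $p\in\partial f(x)$ means that $x$ minimizes $f(y)-p\cdot y$ over $S$. We
call $f$ {\em convex} if $\partial f(x)\neq\emptyset$ for all $x\in S$. The
restriction to $S$ of any convex function $\R^n\to\R$ is convex in this sense.

\begin{definition}
A finite set $T\subset\Z^n$ is a {\em universal test set} for $f$ if, for all
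$x\in S$,
\begin{equation}\label{Local}
\partial f(x)\ =\ \{p\ :\ p\cdot g\leq f(x+g)-f(x)\
\mbox{ for all }g\in T\mbox{ with }x+g\in S\}.
\end{equation}
\end{definition}

This restates the definition in the introduction. The property passes to
supersets, so in Section 3 we assume that $T=-T$ and that $T$ spans $\R^n$.

The problem is presented by an {\em oracle}. Queried on $z\in\Z^n$, it returns
$f(z)$ if $z\in S$, and otherwise a rational vector $a$ with $a\cdot y<a\cdot z$
for all $y\in S$. When $S$ is given by linear constraints, a violated
constraint provides $a$, so only an evaluation oracle is needed. As usual, the
answers have length polynomial in that of the input and the query. The input
consists of $T$, a point $x_0\in S$, and a positive integer $\rho$, in binary,
such that
\begin{equation}\label{Growth}
f(x_0)\leq\rho\,,\qquad f(x)\ \geq\ \|x\|_2^2/\rho-\rho\quad
\mbox{for all }x\in S.
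\end{equation}
For finite $S$ one can take $\rho$ to be twice any common bound on $\|x\|_2$
and $|f(x)|$. We use (\ref{Growth}) in order to allow $S=\Z^n$ as well. A
rational object is {\em short} if its binary length is bounded by a fixed
polynomial in the input size.

For $v\in S$ put $\ell_v(p):=p\cdot v-f(v)$. The conjugate and the convex
envelope of $f$ are
$$h(p)\ :=\ \max_{v\in S}\ell_v(p)\,,\qquad
F(y)\ :=\ h^*(y)\ =\ \sup_p\,(p\cdot y-h(p)).$$
By (\ref{Growth}), $h$ is finite everywhere, and $h(p)=\ell_v(p)$ exactly when
$p\in\partial f(v)$. In that case (\ref{Growth}) bounds $\|v\|$ by a polynomial
in $\rho$ and $\|p\|$, which also bounds the Lipschitz constant of $h$ on
bounded sets. The function $F$ is the largest closed convex minorant of $f$. So
it obeys the lower bound in (\ref{Growth}) and all subgradient inequalities of
$f$, and it is infinite outside the closure of $\conv(S)$.

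\begin{example}\label{ExGraver}{\bf Graver bases.}
Write $g\sqsubseteq z$ if $g_iz_i\geq0$ and $|g_i|\leq|z_i|$ for all $i$. The
Graver basis $\G(A)$ consists of the $\sqsubseteq$-minimal nonzero integer
vectors in $\ker A$. Every integer $z\in\ker A$ is a {\em conformal} sum of
elements of $\G(A)$, that is, a sum of elements $g\sqsubseteq z$. On the set
(\ref{Fiber}), $\G(A)$ is a universal test set for every separable convex
function \cite{MSW}. Given $\G(A)$, one can find a point of (\ref{Fiber}) or
assert that there is none, and minimize any linear function over it, in
polynomial time, see \cite{HOW} or \cite[Section 3]{LORW}.
\end{example}

\begin{example}\label{ExExchange}{\bf Bounded exchanges.}
For fixed $r$, the set $\{g\in\Z^n:\|g\|_1\leq r\}$ has $O(n^r)$ elements. For
$r=2$ it is a universal test set for every M-convex function \cite{Mur}; see
\cite{Iwa} for analogous optimality criteria over other root systems. An
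instance is $f(x)=(x_1+x_2)^2=x\cdot Vx$ on (\ref{Fiber}) with
$A=(1\ 1\ 1\ 1)$. Here $\G(A)$ is a universal test set. But its elements
$g=(1,0,-1,0)$ and $g'=(0,-1,0,1)$ lie in one orthant and have $g\cdot Vg'=-1$,
so the supermodularity used in \cite{HOW,LORW} fails. For general $r$, think of
$-f$ as a concave valuation for which, at any prices, every nonoptimal bundle
can be improved by changing at most $r$ units. Corollary \ref{Cases}(b) then
computes demand from value queries, with quantities in binary.
\end{example}

\begin{example}\label{ExLattice}{\bf Lattices.}
Let $S=\Z^n$ and $f(x)=\|Cx-t\|_2^2$, where $C$ is a lattice basis and $C,t$
are scaled to be integer. Then (\ref{Growth}) holds with a short $\rho$. Up to
a constant, a linear perturbation only moves the target $t$. So the coefficient
vectors of the Voronoi relevant vectors, which define the facets of the Voronoi
cell, form a universal test set. Given these vectors, the deterministic
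algorithm of \cite{MV} has an iteration bound of $2^n$ times a polynomial,
while that of \cite{BD} is randomized. Corollary \ref{Cases}(c) is of interest
when there are few relevant vectors; it does not improve the worst case over
all lattices.
\end{example}

\section{Convex integer minimization}

We start with three tools. The first follows a minimizer while the perturbation
moves along a segment. This is the parametric method of \cite{GS}, used for
lattices in \cite{BD,MV}.

\begin{lemma}\label{Walk}
There is a procedure, the {\em walk}, that takes $v_0\in S$, rational vectors
$p_0\in\partial f(v_0)$ and $p=p_0+q$, and $\Gamma\geq0$. It moves from $v_0$
within $S$ by steps $g\in T$ with $q\cdot g>0$, each found in polynomial time.
It stops at a point $v$ for which either $p\in\partial f(v)$, and we say that
it {\em arrives}, or $q\cdot v>\Gamma$. In both cases $\ell_v(p)\geq\inf h$.
\end{lemma}

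\begin{proof}
Maintain $v$ and $t\in[0,1]$ with $p_0+tq\in\partial f(v)$, starting with $v_0$
and $0$. If $q\cdot v>\Gamma$ then stop; here
$\ell_v(p)=h(p_0+tq)+(1-t)\,q\cdot v\geq\inf h$. Otherwise, among the $g\in T$
with $v+g\in S$ and $q\cdot g>0$, choose one minimizing
$$t_g\ :=\ \frac{f(v+g)-f(v)-p_0\cdot g}{q\cdot g}\ \geq\ t\,.$$
If there is no such $g$, or if $t_g\geq1$, then $p\in\partial f(v)$ by
(\ref{Local}), and we stop with $\ell_v(p)=h(p)$. Otherwise (\ref{Local}) gives
$p_0+t_gq\in\partial f(v)$. Since $\ell_v$ and $\ell_{v+g}$ agree at this
point, it lies in $\partial f(v+g)$ too. Continue with $v+g$ and $t_g$.
\end{proof}

The second tool is the shallow cut ellipsoid method. Let $E$ be a
full-dimensional ellipsoid with center $c$ in a rational affine subspace $X$ of
$\R^n$. Let $|\cdot|_E$ be the Euclidean norm on $X-c$ with unit ball $E-c$,
and put $|a|_E^*:=\max\{a\cdot(y-c):y\in E\}$. We quote the following from
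\cite[Section 3.3]{GLS}.

\begin{lemma}\label{Ellipsoid}
Given $E$ and a rational vector $a$ that is not constant on $X$, one can
{\em cut with $a$}, that is, compute in polynomial time an ellipsoid containing
$$\{y\in E\ :\ a\cdot(y-c)\leq|a|_E^*/(2n)\}$$
whose volume is at most $1-1/{\rm poly}(n)$ times that of $E$. In a sequence of
at most $N$ cuts, all ellipsoids can be kept of binary length polynomial in
$N$ and in the lengths of $X$ and the first ellipsoid, whichever vectors $a$
are used.
\end{lemma}

The third tool finds a point near the center of an ellipsoid that stays away
from given hyperplanes. Its proof is the sign argument of Bang \cite{Ban},
carried out by local search.

\begin{lemma}\label{Plank}
Given $E$ and rational affine functions $\alpha_1,\dots,\alpha_m$, one can find
in polynomial time a point $p$ with $|p-c|_E\leq1/(4n)$ and
$$|\alpha_i(p)|\ \geq\ \frac1{48nm}\max_E|\alpha_i|\,,\qquad i=1,\dots,m.$$
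The length of $p$ is polynomial in that of $E$ and the linear parts of the
$\alpha_i$.
\end{lemma}

\begin{proof}
Use the inner product and norm of $E$ to write
$\alpha_i(c+w)=\beta_i+\langle u_i,w\rangle$, so that
$\max_E|\alpha_i|=|\beta_i|+|u_i|$. If $|\beta_i|\geq2|u_i|$ then every point
of $E$ satisfies the $i$-th inequality, and we discard $\alpha_i$. Scale the
other functions by powers of two so that $r/2\leq|u_i|\leq r:=1/(4nm)$. For
signs $\sigma_i=\pm1$ put $w:=\sum\sigma_iu_i$ and
$\Psi:=|w|^2+2\sum\sigma_i\beta_i$. Then $|w|\leq1/(4n)$ and $|\Psi|\leq2$.
Reversing $\sigma_i$ adds $4(|u_i|^2-\sigma_i\alpha_i(c+w))$ to $\Psi$. Do so
as long as some $i$ has $\sigma_i\alpha_i(c+w)<|u_i|^2/2$. Each reversal gains
at least $r^2/2$, so there are at most $8/r^2$ of them. At the end, $p:=c+w$
satisfies $|\alpha_i(p)|\geq r|u_i|/4\geq r(|\beta_i|+|u_i|)/12$.
\end{proof}

We now describe the first part of the algorithm. Suppose that
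$W_j\subsetneq W_{j-1}$ are subspaces and that $B_j$ is a basis of a complement
of $W_j$ in $W_{j-1}$. For $z=w+\sum_{b\in B_j}z_b\,b$ with $w\in W_j$, put
$\|z\|_{(j)}:=\max_b|z_b|$. This is a seminorm on $W_{j-1}$ with kernel $W_j$.
Throughout, $R:=8n^3$.

\begin{lemma}\label{Flat}
In polynomial time one can compute a point $x\in S$, a rational $0<\eps\leq1$,
subspaces $\R^n=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_k$ with $k\geq0$
and sets $B_j$ as above, and a vector $p^\circ\in\partial f(x)$ orthogonal to
$W_k$, such that for $j=1,\dots,k$:
\begin{enumerate}
\item[(a)] $\|g\|_{(j)}\geq1$ for all $g\in T$ lying in $W_{j-1}\setminus W_j$;
\item[(b)] $\|y-x\|_{(j)}\leq R$ for all $y\in K\cap(x+W_{j-1})$, where
$$K\ :=\ \{y\ :\ \|y-y'\|_1\leq\eps\mbox{ and }F(y')\leq f(x)+\eps
\mbox{ for some }y'\}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity and (\ref{Local}), a subgradient at any point of $S$ can be found
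by linear programming. Start with $x:=x_0$. At stage $j$ we have a subspace
$W:=W_{j-1}$, of dimension $d$, spanned by elements of $T$. If $d=0$ then stop
with $k:=j-1$ and any $p^\circ\in\partial f(x)$. Otherwise run the ellipsoid
method in $x+W$. By (\ref{Growth}) we can start with a short ellipsoid
containing all points of $x+W$ within distance $1$ of $\{F\leq\rho+1\}$.

Let $E$ be the current ellipsoid, let $c$ be its center, and put
$\eta:=1/(2n^2)$. Choose $g^1,\dots,g^r\in T\cap W$ one by one, for as long as
possible, so that the $|\cdot|_E$-distance from each $g^i$ to the span of its
predecessors is positive and at most $\eta$.

Suppose that $r=d$. The Gram--Schmidt vectors of $g^1,\dots,g^d$ have length at
most $\eta$. So nearest plane rounding \cite{Bab} gives an integer point
$z\in x+\sum\Z g^i$ with $|z-c|_E\leq\sqrt d\,\eta/2\leq1/(4n)$. Query $z$. If
$z\notin S$, cut with the vector $a$ returned by the oracle, which is not
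constant on $x+W$ since $a\cdot x<a\cdot z$. If $z\in S$, compute
$a\in\partial f(z)$, and replace $x$ by $z$ if $f(z)\leq f(x)$. If $a$ is
orthogonal to $W$ then this replacement does occur, and we stop with $k:=j-1$
and $p^\circ:=a$. Otherwise cut with $a$.

The case $r=d$ can occur only polynomially many times. Indeed, the
parallelepiped spanned by the integer vectors $g^i$ has ordinary $d$-volume at
least $1$, and volume at most $\eta^d\leq1$ with respect to $|\cdot|_E$. So the
ordinary volume of $E$ is at least that of the unit $d$-ball.

Suppose now that $r<d$. Let $W_j$ be the span of $g^1,\dots,g^r$. With respect
to $|\cdot|_E$, let $B_j$ be a rational orthogonal basis of the orthogonal
complement of $W_j$ in $W$, with all lengths in $[\eta/(2n),\eta/n]$. Record
$E_j:=E$ and go to stage $j+1$. Every $g\in T$ in $W\setminus W_j$ has distance
more than $\eta$ from $W_j$, and this distance is at most $\eta\|g\|_{(j)}$.
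This proves (a). Each stage starts from a subspace spanned by elements of $T$
and a point with $f(x)\leq\rho$, so binary lengths do not accumulate over the
stages.

At the end choose a short $\eps\in(0,1]$ such that
$\eps(1+\|a\|_\infty)\leq|a|_E^*/(4n)$ for every cut that was made. The final
point $x$ lies in the affine space of every stage, and $f(x)\leq f(z)$ for
every rounded point $z\in S$. Let $y\in K\cap(x+W_{j-1})$, with $y'$ as in the
definition of $K$, and consider a cut of stage $j$. If $z\notin S$ then
$a\cdot(y'-z)\leq0$, and if $z\in S$ then
$a\cdot(y'-z)\leq F(y')-f(z)\leq\eps$. Therefore
$$a\cdot(y-c)\ \leq\ \eps\|a\|_\infty+\eps+a\cdot(z-c)\ \leq\ |a|_E^*/(2n).$$
So $y\in E_j$, and in particular $x\in E_j$. Hence $|y-x|_{E_j}\leq2$, and
$\|y-x\|_{(j)}\leq4n/\eta=R$.
\end{proof}

If $k=0$ then $p^\circ=0$ and $x$ is optimal, so assume that $k\geq1$.
Translate $S$ and add a constant to $f$ so that
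$$x=0\,,\qquad f(0)=-\eps.$$
Then $h\geq\eps$ everywhere, $h(p^\circ)=\eps$, and $h(0)\leq2\rho+1$. Put
$\eps':=\eps/(1+\|p^\circ\|_\infty)$ and
$$\varphi(p)\ :=\ h(p)+\eps'\|p\|_\infty\,,\qquad \Phi\ :=\ \varphi^*.$$
We use Fenchel duality in the following form \cite[Theorem 16.4]{Roc}: if
$\psi_1$ is finite and convex on $\R^n$ and $\psi_2$ is proper and convex, then
$(\psi_1+\psi_2)^*(y)=\min_z(\psi_1^*(y-z)+\psi_2^*(z))$, and the minimum is
attained. It gives $\Phi(y)=\min\{F(y'):\|y-y'\|_1\leq\eps'\}$. So by Lemma
\ref{Flat}(b),
\begin{equation}\label{Thin}
y\in W_{j-1}\ \mbox{ and }\ \Phi(y)\leq0\quad\Longrightarrow\quad
\|y\|_{(j)}\leq R\,.
\end{equation}

The second part of the algorithm moves $p^\circ$ to $0$ through the subspaces
$U_j:=W_j^\perp$, which satisfy $p^\circ\in U_k\supsetneq\dots\supsetneq
U_0=\{0\}$. A walk inside $U_j$ takes no steps in $W_j$. For $p\in U_j$ put
$|p|_j:=\sum_{b\in B_j}|p\cdot b|$. This vanishes exactly on $U_{j-1}$, and
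$p\cdot y\leq|p|_j\|y\|_{(j)}$ for $y\in W_{j-1}$. For $0\leq M\leq R$ define
$$H_{j,M}:U_j\to\R\,,\qquad H_{j,M}(p)\ :=\ \varphi(p)+M|p|_j\,,$$
and let $H_{0,0}$ be the restriction of $\varphi$ to $U_0$. Each of these
functions attains its minimum, which lies in $[\eps,2\rho+1]$. The support
function of $Z_{j,M}:=\{z\in W_{j-1}:\|z\|_{(j)}\leq M\}$ is $M|p|_j$ on $U_j$
and is infinite elsewhere. So, with $Z_{0,0}:=\R^n$, duality gives
\begin{equation}\label{Duality}
\inf_{p\in U_j}\,(H_{j,M}(p)-p\cdot y)\ =\ -\min_{z\in Z_{j,M}}\Phi(y+z)\,,
\qquad y\in\R^n.
\end{equation}

The next lemma is the point of the construction. Since the slices of $K$ are
thin, the sublevel sets of these functions are wide in the direction of every
step that a walk can take.

\begin{lemma}\label{Wide}
Let $H=H_{j,M}$ have minimum $\mu$, and let $g\in T\setminus W_j$. Then
$p\cdot g$ varies by at least $\mu/(3R)$ over $\{p\in U_j:H(p)\leq2\mu\}$.
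\end{lemma}

\begin{proof}
Let $p^*$ minimize $H$. Replacing $g$ by $-g$ if needed, assume that
$p^*\cdot g\leq0$. Let $i\leq j$ be such that $g\in W_{i-1}\setminus W_i$.
Every $z\in Z_{j,M}$ lies in $W_{i-1}$ and has $\|z\|_{(i)}\leq R$. So
$\|3Rg+z\|_{(i)}\geq2R$ by Lemma \ref{Flat}(a), and $\Phi(3Rg+z)>0$ by
(\ref{Thin}). By (\ref{Duality}) there is a $p\in U_j$ with
$H(p)<3R\,p\cdot g$. Put $\lambda:=\mu/H(p)\in(0,1]$ and
$p':=p^*+\lambda(p-p^*)$. Then $H(p')\leq\mu+\lambda H(p)=2\mu$, and
$(p'-p^*)\cdot g\geq\lambda\,p\cdot g>\mu/(3R)$.
\end{proof}

Choose short numbers $M_j$ of the form $R/2^s$, $s\geq0$, with
$M_j\sum_{b\in B_j}\|b\|_1\leq\eps'$. We pass through the following sequence,
which has polynomially many terms:
\begin{equation}\label{Sequence}
H_{k,0},\ H_{k,M_k},\ H_{k,2M_k},\ H_{k,4M_k},\ \dots,\ H_{k,R},\
H_{k-1,0},\ \dots,\ H_{1,R},\ H_{0,0}.
\end{equation}
Consecutive terms $H,H'$ are related in one of two ways. In a {\em doubling}
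they have the same domain and $H\leq H'\leq2H$. In a {\em restriction} we have
$H=H_{j,R}$, and $H'=H_{j-1,0}$ is its restriction to $U_{j-1}$. The following
lemma shows that in both cases a point where $H$ is small is within reach of a
sublevel set of $H'$.

\begin{lemma}\label{Reach}
Let $H,H'$ be consecutive in (\ref{Sequence}), with minima $\mu,\mu'$. Then
$\mu\leq\mu'\leq2\mu$. Moreover, if $H(p_0)\leq8\mu$, then there is a $p_1$
with $h(p_1)\leq2\mu'$ such that $p_2:=(p_0+16p_1)/17$ lies in the domain of
$H'$ and $H'(p_2)\leq2\mu'$.
\end{lemma}

\begin{proof}
For a doubling the first claim is clear. Let $p_1$ minimize $H'$. Then
$h(p_1)\leq\mu'$ and $H'(p_2)\leq(16\mu+16\mu')/17\leq2\mu'$.

Consider a restriction from $U_j$ to $U_{j-1}$. By (\ref{Duality}), the minimum
of $\Phi$ over $W_{j-1}$ is $-\mu'<0$, attained at some $y^*$. By (\ref{Thin})
we have $y^*\in Z_{j,R}$, and so $\mu=\mu'$ by (\ref{Duality}) again. We claim
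that every $y\in W_{j-1}$ with $\Phi(y)<\infty$ satisfies
\begin{equation}\label{Slope}
\|y\|_{(j)}\ \leq\ R+\frac{2R}{\mu}\max\{\Phi(y),0\}.
\end{equation}
If $\Phi(y)\leq0$ this is (\ref{Thin}). Otherwise put
$\lambda:=\mu/(\mu+\Phi(y))$. Then $\Phi((1-\lambda)y^*+\lambda y)\leq0$, so
(\ref{Thin}) gives $\lambda\|y\|_{(j)}\leq R+(1-\lambda)R$, which is
(\ref{Slope}).

Put $t:=-p_0/16$. Since $R|p_0|_j\leq H(p_0)\leq8\mu$, we have
$|t|_j\leq\mu/(2R)$. By duality and (\ref{Slope}),
$$\min_{p\in t+U_{j-1}}\varphi(p)\ =\ \max_{y\in W_{j-1}}(t\cdot y-\Phi(y))
\ \leq\ \frac\mu2+\max_{y\in W_{j-1}}\max\{0,-\Phi(y)\}\ =\ \frac{3\mu}2.$$
Let $p_1$ attain the minimum on the left. Then $h(p_1)\leq3\mu/2$, the point
$p_2=\frac{16}{17}(p_1-t)$ lies in $U_{j-1}$, and
$H'(p_2)=\varphi(p_2)\leq(8\mu+24\mu)/17\leq2\mu$.
\end{proof}

We now define what is carried along the sequence. Put $\Lambda:=576\,n|T|R$.

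\begin{definition}
Let $H=H_{j,M}$ have minimum $\mu$. An {\em anchor} for $H$ is a rational
triple $(p,v,\delta)$ such that $2\mu\leq\delta\leq8\mu$, the point $p$ lies in
$D:=\{p'\in U_j:H(p')\leq\delta\}$, $p\in\partial f(v)$, and $\ell_v$ varies by
at most $8n\delta$ over $D$. The anchor is {\em generic} if
$|p\cdot g|\geq\mu/\Lambda$ for all $g\in T\setminus W_j$.
\end{definition}

The following is the main lemma of the algorithm.

\begin{lemma}\label{Transfer}
Let $H,H'$ be consecutive in (\ref{Sequence}). Suppose that we are given an
anchor $(p_0,v_0,\delta)$ for $H$, which is generic in the case of a
restriction. Then a generic anchor for $H'$ can be computed in polynomial time.
It is short, with a bound that does not depend on the given anchor.
\end{lemma}

\begin{proof}
Let $U\supseteq U'$ be the domains of $H,H'$ and let $\mu,\mu'$ be their
minima. For a trial value $\delta'\in\{\delta/4,\delta/2,\delta,2\delta,
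4\delta\}$ put $D':=\{p\in U':H'(p)\leq\delta'\}$. First we note that
\begin{equation}\label{Start}
|v_0\cdot(p-p_0)|\ \leq\ 72n\delta\qquad\mbox{for all }p\in D'.
\end{equation}
Indeed, let $p^*$ minimize $H$. Since $H(p)\leq H'(p)\leq4\delta$, the value of
$H$ at $p^*+(p-p^*)/8$ is at most $\mu+\delta/2\leq\delta$. So the anchor
property gives $|v_0\cdot(p-p^*)|\leq64n\delta$ and
$|v_0\cdot(p^*-p_0)|\leq8n\delta$.

{\em The trial.} Run the ellipsoid method in $U'$. Start with a short ellipsoid
containing all $p\in U'$ with $\|p\|_\infty\leq32(2\rho+1)/\eps'$, and hence
$D'$. (If $U'=\{0\}$, take $E=\{0\}$.) For the current ellipsoid $E$ do the
following, returning to Step 1 after each cut.
\begin{enumerate}
\item Choose $p\in E$ by Lemma \ref{Plank}, applied to the $2|T|$ functions
$p\cdot g$ and $(p-p_0)\cdot g$ with $g\in T$. Put $q:=p-p_0$.
\item If $q\cdot v_0<-72n\delta$, cut with $-v_0$.
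\item Walk from $v_0,p_0$ towards $p$ with $\Gamma:=162n\delta'$, stopping at
$v$. If $|v|_E^*>4n\delta'$, cut with $v$.
\item If the walk did not arrive, fail. Otherwise $h(p)=\ell_v(p)$ and $v$ is a
subgradient of $h$ at $p$, so we know $H'(p)$ and a subgradient of $H'$ at $p$.
If $H'(p)>\delta'$, cut with this subgradient. Otherwise succeed and return
$(p,v)$.
\end{enumerate}
The trial also fails if a vector to be cut with is constant on $U'$, if a walk
takes more than $5760n\Lambda+1$ steps, or if the number of cuts exceeds a
polynomial bound specified below. So it always ends in polynomial time.

We check that $D'\subseteq E$ throughout. Let $p'\in D'$. In Steps 2 and 4 the
vector $a$ used satisfies $a\cdot(p'-p)<0$, by (\ref{Start}) and by the
subgradient inequality, respectively. In Step 3 we have $\ell_v(p)\geq0$ by
Lemma \ref{Walk} and $\ell_v(p')\leq h(p')\leq\delta'$, so
$v\cdot(p'-p)\leq\delta'<|v|_E^*/(4n)$. Since $p$ is within $1/(4n)$ of the
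center $c$, in all three cases $a\cdot(p'-c)\leq|a|_E^*/(2n)$, as required.
Consequently, if the trial succeeds then $\mu'\leq H'(p)\leq\delta'$,
$p\in\partial f(v)$, and $\ell_v$ varies by at most $8n\delta'$ over $D'$.

{\em Claim: if $\delta'\geq2\mu'$ then the trial succeeds, and
$|p\cdot g|\geq\mu'/\Lambda$ for all $g\in T$ not orthogonal to $U'$.}

First, the walks have few steps. Let $g\in T$. Suppose that $g$ is not
orthogonal to $U'$. By Lemma \ref{Wide}, both functions of Step 1 belonging to
$g$ reach absolute value $\mu'/(6R)$ on $D'\subseteq E$. So Lemma \ref{Plank}
gives $|p\cdot g|\geq\mu'/\Lambda$ and $|q\cdot g|\geq\mu'/\Lambda$. If $g$ is
orthogonal to $U'$ but not to $U$, then we are in a restriction, and
$|q\cdot g|=|p_0\cdot g|\geq\mu/\Lambda$ because the anchor is generic. If $g$
is orthogonal to $U$ then $q\cdot g=0$. Thus each step of the walk raises
$q\cdot v$ by at least $\mu/\Lambda\geq\delta/(8\Lambda)$. This quantity starts
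at no less than $-72n\delta$, and the walk stops once it exceeds
$\Gamma\leq648n\delta$. So there are at most $5760n\Lambda+1$ steps.

Second, the walk has arrived whenever Step 4 is reached. In that case $\ell_v$
varies by at most $8n\delta'$ over $E$. Take $p_1,p_2$ from Lemma \ref{Reach}.
Then $p_2\in D'\subseteq E$, and $\ell_v(p_1),\ell_v(p_2)\leq\delta'$. As
$\ell_v(p)\geq0$, we obtain $\ell_v(p_2)\geq-8n\delta'$, and therefore
$$\ell_v(p)\ \leq\ 9n\delta'\,,\qquad
\ell_v(p_0)\ =\ 17\ell_v(p_2)-16\ell_v(p_1)\ \geq\ -152n\delta'.$$
So $q\cdot v=\ell_v(p)-\ell_v(p_0)<\Gamma$, and the walk arrived.

Third, no vector used for a cut is constant on $U'$. In Steps 2 and 4 it
strictly separates $p$ from the nonempty set $D'$, and in Step 3 it has
$|v|_E^*>0$. In particular, if $U'=\{0\}$ then the trial succeeds at once.

Finally, $\delta'-\mu'\geq\eps$, and $H'$ has a short Lipschitz constant on the
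initial ellipsoid. So $D'$ contains a ball in $U'$, around a minimizer of $H'$,
of short positive radius. By Lemma \ref{Ellipsoid} the number of cuts is at
most a fixed polynomial in the input size, and we take this as the bound in the
trial. The claim is proved.

{\em The choice of $\delta'$.} By Lemma \ref{Reach} we have
$\delta/8\leq\mu'\leq\delta$. Run the trial for $\delta/4,\delta/2,\delta$ and
$2\delta$. The least of these values that is at least $2\mu'$ exists, is at
most $4\mu'$, and succeeds. So the least successful value $\delta^*$ lies in
$[\mu',4\mu']$. Run the trial with $\delta':=2\delta^*\in[2\mu',8\mu']$. By the
claim, it gives a generic anchor $(p,v,\delta')$ for $H'$.

The point $p$ is short by the last assertions of Lemmas \ref{Ellipsoid} and
\ref{Plank}, and then $v$ is short by (\ref{Growth}). In our use of the lemma,
$\delta$ and hence $\delta'$ is $\eps$ times a power of two. As it lies in
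$[2\eps,8(2\rho+1)]$, it is short too.
\end{proof}

We can now prove the main theorem.

\vskip.2cm\noindent{\bf Theorem \ref{Main}.}
{\it There is a deterministic algorithm that, given a convex function
$f:S\to\Z$ on $S\subseteq\Z^n$ presented by an oracle, a universal test set $T$
for $f$, a point $x_0\in S$, and $\rho$ satisfying (\ref{Growth}), finds a
minimizer of $f$ in polynomial time.}

\begin{proof}
Apply Lemma \ref{Flat}. If $k=0$, output $x$. Otherwise normalize as above.
Since $H_{k,0}\geq\eps$ and $H_{k,0}(p^\circ)\leq2\eps$, and since $\ell_0$ is
constant, $(p^\circ,0,4\eps)$ is an anchor for $H_{k,0}$. The sequence
(\ref{Sequence}) begins with a doubling, so Lemma \ref{Transfer} applies to all
consecutive pairs in turn. There are polynomially many pairs and all anchors
are short, so this takes polynomial time. The last anchor $(p,v,\delta)$ has
$p\in U_0=\{0\}$. Hence $0\in\partial f(v)$, and $v$, translated back,
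minimizes $f$.
\end{proof}

Corollary \ref{Cases} follows by applying the theorem to Examples
\ref{ExGraver}, \ref{ExExchange} and \ref{ExLattice}.

\section{Dual Graver cones and matroids}

The dual quadratic Graver cone $\Q^*(A)$ of \cite{LORW} consists of the
symmetric matrices $V$ with $g\cdot Vg'\geq0$ for all distinct $g,g'\in\G(A)$
lying in a common orthant. It typically contains indefinite matrices, and so
appears to lie outside the scope of Theorem \ref{Main}. We show that on
$\ker A$ negative curvature occurs only in a trivial way.

A {\em circuit} is a nonzero primitive integer vector of $\ker A$ with minimal
support. Circuits lie in $\G(A)$, and every $z\in\ker A$ is a nonnegative
combination of circuits whose nonzero entries have the signs of the
corresponding entries of $z$, see \cite[Section 4]{LORW}. The
{\em components} of the matroid of $A$ partition $\{1,\dots,n\}$, and two
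distinct indices are in the same component exactly when some circuit has both
in its support \cite{Oxl}. Thus $\ker A=\bigoplus L_i$, where $L_i$ consists of
the vectors of $\ker A$ supported on the $i$-th component.

\begin{lemma}\label{Hidden}
Let $V\in\Q^*(A)$. Then $z\cdot Vz'=0$ for $z\in L_i$, $z'\in L_j$, $i\neq j$,
and $V$ is positive semidefinite on every $L_i$ of dimension at least two.
\end{lemma}

\begin{proof}
Circuits $c,e$ of different components have disjoint supports. So both
$c\cdot Ve$ and $c\cdot V(-e)$ are nonnegative, which gives the first claim.

Let $c\in L_i$ be a circuit, where $\dim L_i\geq2$. The component contains an
index outside the support $C$ of $c$. So there is a circuit $e$ whose support
meets $C$ and differs from $C$, and hence does not contain $C$. Let $\alpha$
and $\beta$ be the least and greatest of the ratios $e_s/c_s$ with $s\in C$.
One ratio is zero and another is not, so $\alpha<\beta$. Each of
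$z_1:=e-\alpha c$ and $z_2:=\beta c-e$ shares an orthant with $c$ and vanishes
somewhere on $C$. So each is a nonnegative combination of circuits that share
an orthant with $c$ and differ from $c$. Therefore
$$(\beta-\alpha)\,c\cdot Vc\ =\ c\cdot Vz_1+c\cdot Vz_2\ \geq\ 0.$$
Now write any $z\in L_i$ as a nonnegative combination of circuits of $L_i$ in
one orthant. All terms in the expansion of $z\cdot Vz$ are nonnegative.
\end{proof}

\begin{proposition}\label{Cones}
Let $S$ be the set (\ref{Fiber}), let $P$ be its linear relaxation, and let
$x_0\in S$. Let $f$ be twice continuously differentiable with
$\nabla^2f(x)\in\Q^*(A)$ for all $x\in P$. Then problem (\ref{IM}) splits into
independent problems over the sets $S_i:=S\cap(x_0+L_i)$. If $\dim L_i\geq2$,
then $f$ is convex on $S_i$ and has $\G(A)$ as a universal test set there.
\end{proposition}

\begin{proof}
The sets $P$ and $S$ are products over the components. By Lemma \ref{Hidden},
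the mixed derivatives between different $L_i$ vanish on $P$. So on $P$ we have
$f(x_0+\sum z_i)-f(x_0)=\sum(f(x_0+z_i)-f(x_0))$ for $z_i\in L_i$. Let
$\dim L_i\geq2$. By the same lemma $f$ is convex on $P\cap(x_0+L_i)$, so its
gradients are subgradients on $S_i$. For $x,y\in S_i$, write $y-x=\sum g^s$ as
a conformal sum of elements of $\G(A)$, with repetitions allowed. The function
$\theta\mapsto f(x+\sum\theta_sg^s)$ has nonnegative mixed derivatives on the
unit cube, so $f(y)-f(x)\geq\sum(f(x+g^s)-f(x))$. As every $x+g^s$ lies in
$S_i$, this implies (\ref{Local}).
\end{proof}

The hypothesis holds for a quadratic with matrix in $\Q^*(A)$. It also holds on
$P\subseteq\R_+^n$ for a form with tensor in the cone $\K_d(A)$ of \cite{LORW}.
Indeed, $g\cdot\nabla^2f(x)g'$ is then a combination of the pairings of the
two-dimensional subtensors with $g\otimes g'$ and $g'\otimes g$. The
coefficients are monomials in $x$, and the pairings are nonnegative by the
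definition of $\K_d(A)$. So, after a single line search for each
one-dimensional $L_i$, Theorems 1.2--1.4 of \cite{LORW} become instances of
Corollary \ref{Cases}(a). Example \ref{ExExchange} shows that the corollary
covers more, even among quadratics.

\section{Nonconvex functions}

Let $S$ be the set (\ref{Fiber}) and let $f:S\to\Z$ be arbitrary. We say that
$\G(A)$ is a universal test set {\em on every box} if it is one for the
restriction of $f$ to $S\cap B$, for every box $B$. We assume this throughout
the section. We first convert the assumption into an exchange inequality.

\begin{lemma}\label{Exchange}
For all $x,y\in S$ there are $\lambda_g\geq0$, indexed by the $g\in\G(A)$ with
$g\sqsubseteq y-x$, such that $\sum\lambda_gg=y-x$,
$\sum\lambda_g\leq\|y-x\|_1$, and
\begin{equation}\label{Ex}
f(y)-f(x)\ \geq\ \sum\lambda_g\,(f(x+g)-f(x)).
\end{equation}
The same $\lambda_g$ serve for $f(x)+\xi\|x\|_2^2-p\cdot x$, for all $\xi\geq0$
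and $p\in\R^n$.
\end{lemma}

\begin{proof}
Take the box with opposite corners $x$ and $y$. The steps available at $x$ are
the $g\sqsubseteq y-x$. The system $p\cdot g\leq f(x+g)-f(x)$ over these $g$ is
solved by a large multiple of $x-y$, and by (\ref{Local}) it implies
$p\cdot(y-x)\leq f(y)-f(x)$. Farkas' lemma gives the $\lambda_g$. By
conformality, $\sum\lambda_g\leq\sum\lambda_g\|g\|_1=\|y-x\|_1$. The last claim
follows from
$\sum\lambda_g\|g\|_2^2\leq\sum\lambda_g\,g\cdot(y-x)=\|y-x\|_2^2$.
\end{proof}

Next we show that the convex envelope $F$ is determined locally. Put
$r:=|\G(A)|\Delta$.

\begin{lemma}\label{Near}
For every $c\in\conv(S)$, the point $(c,F(c))$ is a convex combination of
points $(x,f(x))$ with $x\in S$ and $\|x-c\|_\infty\leq r$.
\end{lemma}

\begin{proof}
For all but finitely many $\xi>0$, the graph of $f_\xi:=f+\xi\|\cdot\|_2^2$ has
no three collinear points. It suffices to prove the claim for these $f_\xi$ and
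let $\xi\to0$. A {\em cell} is the convex hull of the minimizers of some
$f_\xi(x)-p\cdot x$. The envelope of $f_\xi$ at $c$ is attained by the vertices
of a cell containing $c$, so it is enough to show that cells have diameter at
most $r$.

An edge $[x,y]$ of a cell is itself a cell, and by the choice of $\xi$ its only
minimizers are $x$ and $y$. By (\ref{Ex}) some $x+g$ is one of these
minimizers, so $y-x\in\G(A)$. Given two vertices of a cell, move a linear
function along a generic segment from one maximized at the first vertex to one
maximized at the second. The maximizer traces a path of edges. The segment
crosses each hyperplane $g^\perp$ at most once, so the path has at most
$|\G(A)|$ edges.
\end{proof}

In the last proof we use the polynomial time equivalence of separation and
optimization for rational polyhedra \cite[Chapter 6]{GLS}, which also provides
optimal vertices.

\vskip.2cm\noindent{\bf Theorem \ref{Nonconvex}.}
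{\it There is an algorithm that, given $A$, $\G(A)$, $b,l,u$, and a function
$f:S\to\Z$ presented by an evaluation oracle together with a bound on $|f|$,
for which $\G(A)$ is a universal test set on every box, minimizes $f$ over
(\ref{Fiber}) in time polynomial in $\Delta$ and the binary length of the
input.}

\begin{proof}
By Example \ref{ExGraver} we may assume that $S\neq\emptyset$. The vertices of
the epigraph of $F$ have the form $(x,f(x))$ with $x\in S$, and a lowest vertex
solves the problem. So it suffices to separate a given rational point
$(c,\gamma)$ from the epigraph. We can optimize linear functions over $S$, and
hence separate from $\conv(S)$. So assume that $c\in\conv(S)$.

Let $B:=\{y:\|y-c\|_\infty\leq r+1\}$. For rational $p$ we can minimize
$f(x)-p\cdot x$ over $S\cap B$ as follows. Find a point of $S\cap B$ as in
Example \ref{ExGraver}, and repeatedly take the best step $g\in\G(A)$ that
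stays in $S\cap B$. By Lemma \ref{Exchange}, each step removes at least a
fraction $1/(2n(r+1))$ of the remaining gap, so polynomially many steps
suffice. This solves the separation problem of the linear program
$$\max\,\{p\cdot c+\pi\ :\ p\cdot x+\pi\leq f(x)\
\mbox{ for all }x\in S\cap B\},$$
so we can find an optimal solution $(p,\pi)$. The function $p\cdot y+\pi$
supports at $c$ the convex envelope of the restriction of $f$ to $S\cap B$. By
Lemma \ref{Near}, this envelope equals $F$ in a neighborhood of $c$. As $F$ is
convex, $F(y)\geq p\cdot y+\pi$ for all $y$, with equality at $c$. So either
$(c,\gamma)$ lies in the epigraph or it violates this valid inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ald} Aldous, D.: Minimization algorithms and random walk on the
$d$-cube. Ann. Probab. 11 (1983) 403--413

\bibitem{Bab} Babai, L.: On Lov\'asz' lattice reduction and the nearest lattice
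point problem. Combinatorica 6 (1986) 1--13

\bibitem{Ban} Bang, T.: A solution of the ``plank problem''. Proc. Amer. Math.
Soc. 2 (1951) 990--993

\bibitem{BD} Bonifas, N., Dadush, D.: Short paths on the Voronoi graph and the
closest vector problem with preprocessing. Proc. SODA 2015; arXiv:1412.6168

\bibitem{GS} Gass, S., Saaty, T.: The computational algorithm for the
parametric objective function. Naval Res. Logist. Quart. 2 (1955) 39--45

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric
Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{HOW} Hemmecke, R., Onn, S., Weismantel, R.: A polynomial oracle-time
algorithm for convex integer minimization. Math. Program. 126 (2011) 97--117

\bibitem{Iwa} Iwamasa, Y.: Towards discrete convex analysis over classical root
systems. arXiv:2608.16090 (2026)

\bibitem{LORW} Lee, J., Onn, S., Romanchuk, L., Weismantel, R.: The quadratic
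Graver cone, quadratic integer minimization, and extensions. Math. Program. 136
(2012) 301--323; numbering as in arXiv:1006.0773

\bibitem{Len} Lenstra, H.W., Jr.: Integer programming with a fixed number of
variables. Math. Oper. Res. 8 (1983) 538--548

\bibitem{MV} Micciancio, D., Voulgaris, P.: A deterministic single exponential
time algorithm for most lattice problems based on Voronoi cell computations.
SIAM J. Comput. 42 (2013) 1364--1391

\bibitem{Mur} Murota, K.: Discrete Convex Analysis. SIAM (2003)

\bibitem{MSW} Murota, K., Saito, H., Weismantel, R.: Optimality criterion for a
class of nonlinear integer programs. Oper. Res. Lett. 32 (2004) 468--472

\bibitem{Oxl} Oxley, J.: Matroid Theory, second edition. Oxford University
Press (2011)

\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press
(1970)

\bibitem{SW} Schulz, A.S., Weismantel, R.: The complexity of generic primal
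algorithms for solving general integer programs. Math. Oper. Res. 27 (2002)
681--692

\bibitem{SWZ} Schulz, A.S., Weismantel, R., Ziegler, G.M.: 0/1-integer
programming: optimization and augmentation are equivalent. Proc. ESA 1995,
Lecture Notes in Comput. Sci. 979, 473--483

\bibitem{Shi} Shioura, A.: Minimization of an M-convex function. Discrete Appl.
Math. 84 (1998) 215--220

\end{thebibliography}

\end{document}
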